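# Sequential multilinear Nyström approximation of a stream of frames at all times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential multilinear Nyström algorithm can return a Tucker approximation after every frame of a video. We determine how bad the worst of these approximations is when the sketchings are Gaussian. With oversampling $\ell\ge2$, the ratio of the error to the optimal error after $t$ bounded frames is almost surely at most $(\log t)^{1/(\ell-1)+o(1)}$. Every periodic stream of sufficient rank attains this exponent. With $\ell=1$ the ratio reaches order $\sqrt t$ infinitely often. We also prove a finite-horizon bound for integer data, under which $O(\log\log T)$ additional columns keep all of the first $T$ approximations quasi-optimal. This number is optimal up to a factor $\log\log\log T$.

## 1. Introduction

A Tucker approximation replaces a tensor $\mathcal A$ of order $d$ by a product $\mathcal C\times_{k=1}^dU_k$ of a small core and thin factors. The sequential multilinear Nyström (SMLN) algorithm of Bucci and Hashemi [1] computes one from a linear sketch. In their video application the frames are added to the sketch one at a time. Recovery uses only the sketch, so it can be run after every frame.

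We ask whether all these intermediate approximations are accurate. This matters whenever the output is monitored continuously, or the stream is stopped at a time that depends on the output. For the moment, let every mode have target rank $\rho$ and sketch sizes $r=\rho+\ell$ and $r+\ell$. Let $R(t)$ be the quasi-optimality ratio after $t$ frames. For $\ell\ge2$ and bounded frames we prove that almost surely

$$\limsup_{t\to\infty}\frac{\log R(t)}{\log\log t}\le\frac1{\ell-1},$$

with equality for every periodic stream containing more than $r$ linearly independent frames. For a single input the relevant tail exponent is $\ell+1$, that of the pseudoinverse of an $(r+\ell)\times r$ Gaussian matrix. Following the whole stream thus costs exactly two columns of oversampling.

The bounds in [1], and in its extension to tree networks [2], are deterministic for the sequential methods. The probabilistic bounds for the randomized SVD, generalized Nyström and non-sequential multilinear Nyström methods [3–7] concern one input. Their tails are polynomial, so a union bound over $T$ times loses a power of $T$ or requires oversampling of about $\log T$. The closest work is that of Kressner and Lam [8], who reuse one sketching for a parameter-dependent matrix. For generalized Nyström they bound the $L^2$ error in the parameter. Their uniform bound is for the randomized SVD and contains an additive term involving a Lipschitz constant.

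Overheads of order $\log\log T$ are known for tracking a norm [9, 10], and we borrow the division into epochs used for that problem. Frequent Directions [11] and online sampling [12, 13] approximate every prefix of a matrix, but are not linear sketches. Measuring time by a log-determinant comes from [12, 13]. Our exponent originates in the Dvoretzky–Erdős theorem on the rate of escape of a random walk [14]. That theorem does not give our upper bound, because in the spatial modes a fixed sketching meets a moving subspace whose speed can be arbitrarily large. Lemma 1 handles this difficulty.

## 2. Notations and preliminaries

We write $\mathcal A_k$ for the mode-$k$ unfolding, $\times_k$ for the mode-$k$ product and $\circ$ for the outer product. For a matrix $M$, let $\tau_\rho(M)$ be its Frobenius distance to the matrices of rank at most $\rho$. Let $\mathrm{vol}_j(M)$ be the sum of the squares of its $j\times j$ minors, which is the $j$th elementary symmetric function of the squared singular values. Unless stated otherwise, the letter $C$ denotes constants depending only on $d$.

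A *standard* matrix has independent $N(0,1)$ entries. A *sketching* with $r$ columns is a standard matrix divided by $\sqrt r$. We set

$$\alpha(Y,M)=\max\Big\{1,\ \sup_{0\ne v\in\mathrm{range}(M)}\|v\|/\|Y^Tv\|\Big\}.$$

A *column stream* $M(t)$ on an integer interval $\mathcal I=[t_0,t_1]$ is obtained from a fixed matrix by zeroing the columns outside a set that increases with $t$. Its transpose is a *row stream*. Singular values are nondecreasing along a stream. Throughout, $s$ is an upper bound on the number of columns of the algorithm's sketchings. The *growth* of a stream is the least $L\in[0,\infty]$ such that

$$\mathrm{vol}_j(M(t_1))\le e^L\,\mathrm{vol}_j(M(t_0))\qquad(1\le j\le s+1).$$

We use the following standard facts.

**(F1)** If $M(t)$ is a column stream and $X$ is a sketching with $r$ columns, Lévy's inequality and Gaussian concentration give

$$\mathbb P\Big(\max_t\|M(t)X\|_F>(1+x/\sqrt r)\|M(t_1)\|_F\Big)\le2e^{-x^2/2}.$$

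The maximum therefore has $L^p$ norm at most $C(1+\sqrt{p/r})\|M(t_1)\|_F$.

**(F2)** A standard $a\times b$ matrix has spectral norm above $\sqrt a+\sqrt b+x$ with probability at most $e^{-x^2/2}$. A standard $g\in\mathbb R^n$ satisfies $\mathbb P(\|g\|\le x)\le(Cx/\sqrt n)^n$. For $\varepsilon\le1$, the unit sphere of $\mathbb R^m$ has an $\varepsilon$-net with at most $2m(3/\varepsilon)^{m-1}$ points.

**(F3)** A nonzero polynomial $f\ge0$ of degree at most $a$ in independent Gaussians satisfies $\mathbb P(f\le\varepsilon\,\mathbb Ef)\le Ca\varepsilon^{1/a}$ [15, Theorem 8]. Hence, by Markov's inequality, two such polynomials with $\mathbb Ef_1\le e^L\mathbb Ef_0$ satisfy

$$\mathbb P(f_1>e^{L+2x}f_0)\le Cae^{-x/a}.$$

## 3. SMLN on a stream of frames

Let $d\ge2$, let $\mathcal F_1,\mathcal F_2,\ldots\in\mathbb R^{n_1\times\dots\times n_{d-1}}$ be deterministic frames, and put $\mathcal A(t)=\sum_{j\le t}\mathcal F_j\circ e_j$. As in the video experiment of [1], time is the last mode to be compressed. Additional skip modes only add columns to the unfoldings, and Sections 4 and 5 hold unchanged in their presence.

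Let $X_k$ and $Y_k$ be independent sketchings with $r_k$ and $s_k=r_k+\ell_k$ columns, and let $s=\max_ks_k$. The same sketchings serve for all $t$. Omitting the argument $t$, set $\mathcal B_0=\mathcal A$, let $B_k$ be the mode-$k$ unfolding of $\mathcal B_{k-1}$, and define

$$\Omega_k=B_kX_k,\qquad\Psi_k=Y_k^T\Omega_k,\qquad\mathcal B_k=\mathcal B_{k-1}\times_kY_k^T.$$

The SMLN approximant is $\widehat{\mathcal A}=\mathcal B_d\times_{k=1}^d\Omega_k\Psi_k^\dagger$. Note that $B_k(t)$ is a column stream for $k<d$ and a row stream for $k=d$.

Almost surely, $Y_k^T$ is injective on $\mathrm{range}(\Omega_k(t))$ for every $t$. If $Q_k$ is an orthonormal basis of this range, then $\Omega_k\Psi_k^\dagger=Q_k(Y_k^TQ_k)^\dagger$, and $P_k=\Omega_k\Psi_k^\dagger Y_k^T$ is a projector onto it. The telescoping sum of [1] gives

$$\|\mathcal A-\widehat{\mathcal A}\|_F\le\sum_{k=1}^d\|(I-P_k)B_k\|_F\prod_{i<k}\alpha(Y_i,\Omega_i).\tag{1}$$

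Fix target ranks $\rho_k\ge1$ and put

$$\tau(t)^2=\sum_{k=1}^d\tau_{\rho_k}(\mathcal A_k(t))^2,\qquad R(t)=\frac{\|\mathcal A(t)-\widehat{\mathcal A}(t)\|_F}{\tau(t)},$$

with $0/0=0$. The best error at multilinear rank $(\rho_1,\dots,\rho_d)$ lies between $\tau(t)/\sqrt d$ and $\tau(t)$. The exponent that governs $R$ is

$$\omega=\min\Big\{\min_{k\le d}(\ell_k-1),\ \min_{k<d}(r_k-\rho_k-1),\ r_d-\rho_d+1\Big\}.$$

In Sections 4 and 5 we assume $0<q<\omega$, and $K$ denotes any quantity bounded by $(2s/(\omega-q))^{Cs}$. We apply Hölder's inequality with

$$p=\frac{q+\omega}2,\qquad\frac1q=\frac1p+\frac1{p'},\qquad\text{so that}\quad p'\le\frac{2\omega^2}{\omega-q}.\tag{2}$$

## 4. Analysis of a single mode

Fix $0<\eta\le1$ and let $H=10\sqrt{s\log(2/\eta)}$. We write $\Gamma$ for any quantity bounded by $(C\log(2/\eta))^{Cs}$. An event is *negligible* if its probability is at most $C\eta^{s+1}$. By (F2), a standard matrix with at most $s+1$ rows and columns has norm at most $H$ outside a negligible event.

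The first lemma does not involve time. Its point is that the bounds do not depend on the singular values of $M$.

**Lemma 1.** *Let $X\in\mathbb R^{N\times r}$ and $\theta\in\mathbb R^n$ be independent and standard, and let $1\le m\le r<n\le s+1$. Fix a subspace $\mathcal V\subset\mathbb R^N$ of dimension at most $m$, a matrix $M\in\mathbb R^{n\times N}$, and $\varepsilon,\delta\in[\eta,1]$. Define the events*

- *$\mathsf{Row}_\delta$: some unit vector $v\in\mathcal V$ has $\|X^Tv\|\le2\delta H$;*
- *$\mathsf{Col}_\delta$: some $Z$ with $\|Z\|_2\le\delta\varepsilon H$ has $\mathrm{dist}\big(\theta,\mathrm{range}(M(X+Z))\big)\le\varepsilon\|\theta\|$.*

*Then*

$$\mathbb P(\mathsf{Col}_1)\le\Gamma\varepsilon^{n-r},\qquad\mathbb P(\mathsf{Row}_\delta)\le\Gamma\delta^{r-m+1},\qquad\mathbb P(\mathsf{Row}_\delta\cap\mathsf{Col}_\delta)\le\Gamma\delta^{r-m+1}\varepsilon^{n-r}.$$

**Proof.** For the first bound we may assume $\varepsilon<1$. By the SVD and orthogonal invariance, we may also take $N=n$ and $M=\mathrm{diag}(\sigma_i)$ with $\sigma_i\ge0$. For $c>0$ and a unit vector $z\in\mathbb R^r$, put $\varphi_i(c)=\arctan(\sigma_i/c)$ and

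$$\xi(z,c)_i=\sin\varphi_i(c)\,(Xz)_i-\cos\varphi_i(c)\,\theta_i.$$

For fixed $(z,c)$ this is a standard vector in $\mathbb R^n$.

Discard the negligible event that $\|X\|_2$ or $\|\theta\|$ exceeds $H$. On $\mathsf{Col}_1$ there are $z$, $c$ and $\theta'\ne0$ with $\|\theta'-\theta\|\le\varepsilon H$ and $M(X+Z)z=c\theta'$. Dividing the $i$th equation by $(\sigma_i^2+c^2)^{1/2}$ shows that $\|\xi(z,c)\|\le2\varepsilon H$.

Every $\varphi_i$ is nonincreasing, and their sum lies in $[0,n\pi/2]$. Thus $1+2n/\varepsilon$ values $c_0$ suffice to approximate all the angles simultaneously within $\varepsilon$. Replacing $c$ by such a value and $z$ by a point $z_0$ of an $\varepsilon$-net gives $\|\xi(z_0,c_0)\|\le5\varepsilon H$. By (F2), the probability that this holds for some $(z_0,c_0)$ is at most

$$(1+2n/\varepsilon)\,2r(3/\varepsilon)^{r-1}(C\varepsilon H/\sqrt n)^n\le\Gamma\varepsilon^{n-r},$$

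where we used $(s/n)^{n/2}\le e^s$.

For the other bounds, discard the negligible event that $X^T$ has norm above $H$ on $\mathcal V$. Then $\mathsf{Row}_\delta$ implies $\|X^Tv_0\|\le3\delta H$ for a point $v_0$ of a $\delta$-net of the unit sphere of $\mathcal V$. Fix $v_0$ and put

$$\delta'=\min\{1,3\delta H/\sqrt r\}\ge\delta,\qquad D=I-(1-\delta')v_0v_0^T.$$

On the set $\{\|X^Tv_0\|\le3\delta H\}$, the density of the law of $X$ with respect to that of $DX$ is at most $e^{r/2}\delta'^{\,r}\le\Gamma\delta^r$. For every measurable set $\mathsf S$ we therefore have

$$\mathbb P\big(\|X^Tv_0\|\le3\delta H,\ (X,\theta)\in\mathsf S\big)\le\Gamma\delta^r\,\mathbb P\big((DX,\theta)\in\mathsf S\big).$$

Taking $\mathsf S$ to be the whole space and summing over the net proves the second bound.

Now take $\mathsf S=\mathsf{Col}_\delta$. We have $M(DX+Z)=MD(X+D^{-1}Z)$ and $\|D^{-1}Z\|_2\le\varepsilon H$. The first bound, applied to the matrix $MD$, gives $\mathbb P((DX,\theta)\in\mathsf S)\le\Gamma\varepsilon^{n-r}$. Summing over the net proves the third bound. ∎

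Next we show that, over a short time, new columns act as a small perturbation of the sketching. The factor $\zeta^{-2}$ below is where two columns of oversampling are lost.

**Lemma 2.** *Let $M(t)$ be a column stream of constant rank $m$ with $\mathrm{vol}_m(M(t_1))\le e^L\mathrm{vol}_m(M(t_0))$. Let $X$ be standard with $r\le s$ columns, and let $0<\zeta\le1$. There is a deterministic partition of $\mathcal I$ into at most $1+L\zeta^{-2}$ intervals with the following property. If $J$ is a subinterval of one of them and $u=\min J$, then outside a negligible event:*

*(a) for all $t\in J$, $M(t)X=M(u)(X+Z(t))$ with $\|Z(t)\|_2\le\zeta H$;*

*(b) if $\zeta\le\delta<1$ and $\alpha(X/\sqrt r,M(t)^T)\ge1/\delta$ for some $t\in J$, then $\mathsf{Row}_\delta$ holds for the row space of $M(u)$.*

**Proof.** Partition $\mathcal I$ so that $\log\mathrm{vol}_m(M(t))$ increases by at most $\zeta^2$ on each piece. The ranges of the $M(t)$ are nested and have equal dimension, so they coincide. Hence $M(t)=M(u)(I+W(t))$, where $W(t)=M(u)^\dagger(M(t)-M(u))$ is a column stream. The nonzero columns of $M(u)$ and of $M(t)-M(u)$ occupy disjoint positions, so

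$$1+\|W\|_F^2\le\det(I+W^TW)=\frac{\mathrm{vol}_m(M(t))}{\mathrm{vol}_m(M(u))}\le1+2\zeta^2.$$

Now (F1) gives (a) with $Z=WX$.

For (b), write a vector attaining the supremum in $\alpha$ as $v'=(I+W)^Tv$, with $v$ a unit vector in the row space of $M(u)$. Then $\|v'\|\le3$, and

$$\|X^Tv\|\le\|X^Tv'\|+\|Z\|_2\le3\delta\sqrt r+\zeta H\le2\delta H.\qquad∎$$

**Proposition 3.** *Let $B(t)$ be a deterministic column or row stream of growth $L<\infty$. Let $X,Y$ be independent sketchings with $r$ and $r+\ell\le s$ columns. Suppose that $\rho\ge1$ and $\omega\le\ell-1$. Suppose also that $\omega\le r-\rho-1$ for a column stream, and $\omega\le r-\rho+1$ for a row stream. Put $\alpha(t)=\alpha(Y,B(t)X)$ and $P=BX(Y^TBX)^\dagger Y^T$. Then*

$$\mathbb E\max_{t\in\mathcal I}\alpha(t)^q\le K(1+L),\qquad\mathbb E\max_{t\in\mathcal I}\|(I-P(t))B(t)\|_F^q\le K(1+L)\,\tau_\rho(B(t_1))^q.$$

**Proof.** Write $\tau=\tau_\rho(B(t_1))$. If $\tau=0$, then $(I-P)B=0$ almost surely. In that case we put $\gamma(t)=1$ and use Steps 2–4 only to bound $\alpha$.

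*Step 1: a structural bound.* We construct matrices $E,F,\Theta$ and numbers $\gamma\ge1$, all depending on $t$, such that

$$B-BX\Theta=E+F\Theta,\qquad\|\Theta\|_2\le\gamma.\tag{3}$$

For a row stream, let $V$ contain the $\rho$ leading right singular vectors of $B(t_1)$. As in [3], take

$$E=B(I-VV^T),\qquad F=-EX,\qquad\Theta=(V^TX)^\dagger V^T,\qquad\gamma=\alpha(X,V).$$

For a column stream, let $U$ contain the $\rho$ leading left singular vectors of $B(t_1)$, and let $\mu=\tau^2/\rho$. Form a sketching $X^+$ by placing an independent block $X'$ of $\rho$ rows above $X$. Put

$$M'(t)=[\sqrt\mu\,I,\ U^TB(t)],\qquad\gamma(t)=\alpha(X^+,M'(t)^T).$$

If $V$ is an orthonormal basis of the row space of $M'$, then $M'=M'X^+(V^TX^+)^\dagger V^T$. Deleting the first $\rho$ columns gives $U^TB=(\sqrt\mu X'+U^TBX)\Theta$ with $\|\Theta\|_2\le\gamma$. This is (3) with $E=(I-UU^T)B$ and $F=\sqrt\mu\,UX'-EX$.

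In both cases $(I-P)BX=0$, so

$$\|(I-P)B\|_F\le\alpha\gamma S,\qquad S=\max_t\big(\|E\|_F+\|Y^TE\|_F+\|F\|_F+\|Y^TF\|_F\big).\tag{4}$$

Since $r\ge\omega$, applying (F1) to $X$ (or $X^+$) and to $Y$ in turn gives $\|S\|_{L^{p'}}\le C(1+p'/\omega)\tau$.

*Step 2: volumes.* In the column case, let $\lambda_1\ge\lambda_2\ge\dots$ be the squared singular values of $B(t_1)$. Since $\sum_{i>\rho}\lambda_i=\rho\mu$,

$$\prod_i(1+\lambda_i/\mu)\le e^\rho\sum_{j=0}^{\rho}\mu^{-j}\mathrm{vol}_j(B(t_1))\le e^{\rho+L}\det\big(I+B(t_0)B(t_0)^T/\mu\big).$$

Schur complements are monotone, so $G\mapsto\det G/\det(U^TGU)$ is nondecreasing on positive definite matrices. It follows that

$$\mathrm{vol}_\rho(M'(t_1))\le e^{\rho+L}\,\mathrm{vol}_\rho(M'(t_0)).$$

We also need the effect of multiplying a column stream of growth $L$ on the left by a Gaussian matrix with at most $s+1$ rows. By Cauchy–Binet, the expectation of the new $\mathrm{vol}_j$ is a fixed multiple of the old one. By (F3), outside a negligible event the product has growth at most $L+Cs^2\log(2/\eta)$. In particular its rank is constant.

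*Step 3: a joint tail bound.* We claim that, for $\varepsilon,\delta\in(0,1]$ and $\eta=\varepsilon\delta$,

$$\mathbb P\big(\exists t:\ \alpha(t)\ge1/\varepsilon,\ \gamma(t)\ge1/\delta\big)\le(1+L)\Gamma\eta^\omega.\tag{5}$$

When $\varepsilon=1$ or $\delta=1$, the corresponding condition is void and is omitted from the argument.

For a row stream, $\gamma$ depends only on $X$, and Lemma 1 gives $\mathbb P(\gamma\ge1/\delta)\le\Gamma\delta^{r-\rho+1}$. Condition on an $X$ outside the negligible event of Step 2. Apply Lemma 2(b) to the column stream $X^TB(t)^T$ and the matrix $\sqrt{r+\ell}\,Y$, with $\zeta=\varepsilon$. There are at most $(1+L)\Gamma\varepsilon^{-2}$ intervals. By Lemma 1, on each of them $\alpha$ reaches $1/\varepsilon$ with probability at most $\Gamma\varepsilon^{\ell+1}$. This proves (5).

For a column stream, append one more independent column $y$ to $Y$, with the same distribution as the others. The resulting matrix $\bar Y$ has $n=r+\ell+1$ columns. On the event in (5), choose a time $t$ as there and a unit vector $v\in\mathrm{range}(B(t)X)$ with $\|Y^Tv\|\le\varepsilon$. With conditional probability at least $e^{-Cs}$ we have $|y^Tv|\ge1$. In that case $e_n$ is within $\varepsilon$ of $\mathrm{range}(\bar Y^TB(t)X)$.

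The law of $\bar Y$ is invariant under right rotations, and $\gamma$ does not depend on $\bar Y$. We may therefore replace $e_n$ by $\theta/\|\theta\|$, for an independent standard vector $\theta$. With $M(t)=[0,\ \bar Y^TB(t)]$, the left side of (5) is at most

$$e^{Cs}\,\mathbb P\big(\exists t:\ \mathrm{dist}(\theta,\mathrm{range}(M(t)X^+))\le\varepsilon\|\theta\|,\ \gamma(t)\ge1/\delta\big).$$

Condition on a $\bar Y$ outside the negligible event of Step 2. Apply Lemma 2 to both $M$ and $M'$, with the matrix $\sqrt rX^+$ and $\zeta=\eta$. The common refinement of the two partitions has at most $(1+L)\Gamma\eta^{-2}$ intervals.

On an interval starting at $u$, and outside a negligible event, the event above implies $\mathsf{Col}_\delta$ for $M(u)$ and $\mathsf{Row}_\delta$ for the row space of $M'(u)$. Lemma 1 bounds the total probability by

$$(1+L)\Gamma\,\eta^{-2}\delta^{r-\rho+1}\varepsilon^{\ell+1}\le(1+L)\Gamma\eta^\omega.$$

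*Step 4: moments.* If $\alpha\gamma\ge2^j$ with $j\ge1$, then $\alpha\ge2^i$ and $\gamma\ge2^{j-1-i}$ for some $0\le i<j$. So (5) gives

$$\mathbb P\big(\max_t\alpha\gamma\ge x\big)\le(1+L)(C\log x)^{Cs}x^{-\omega}\qquad(x\ge2).$$

Integrating, with $\int_1^\infty x^{-1-b}(\log x)^a\,dx=a!/b^{a+1}$, gives $\mathbb E\max_t(\alpha\gamma)^p\le K(1+L)$. The first assertion follows because $\alpha,\gamma\ge1$. The second follows from (4) and Hölder's inequality with the exponents (2). ∎

## 5. Analysis of SMLN

Put $\kappa(t)=3+\|\mathcal A(t)\|_F$.

**Theorem 4.** *Let $0<q<\omega$.*

*(a) If the frames have integer entries, then for every $T$,*

$$\mathbb E\max_{t\le T}R(t)^q\le\Big(\frac{2s}{\omega-q}\Big)^{Cs}\log\kappa(T),$$

*where $C$ depends only on $d$.*

*(b) For arbitrary real frames, almost surely $R(t)=O\big((\log\kappa(t))^{1/q}\big)$. In particular, if $\|\mathcal F_t\|_F$ grows at most polynomially, then almost surely*

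$$\limsup_{t\to\infty}\frac{\log R(t)}{\log\log t}\le\frac1\omega.$$

**Proof.** Consider the deterministic nondecreasing functions

$$\tau(t)\qquad\text{and}\qquad\phi_{kj}(t)=\mathbb E\,\mathrm{vol}_j(B_k(t))\quad(k\le d,\ j\le s+1).$$

An *epoch* is a maximal interval on which $\lfloor\log_2f\rfloor\in\mathbb Z\cup\{-\infty\}$ is constant for each of these functions $f$. We first show that every finite interval $\mathcal I=[t_0,t_1]$ inside an epoch satisfies

$$\mathbb E\max_{t\in\mathcal I}R(t)^q\le K.\tag{6}$$

Let $L_k$ be the growth of $B_k$ on $\mathcal I$, and let $\tilde\tau_k=\tau_{\rho_k}(B_k(t_1))$. Both depend only on $Y_1,\dots,Y_{k-1}$. Each $\mathrm{vol}_j(B_k(t))$ is a polynomial of degree at most $Cs$ in these matrices, and $\phi_{kj}(t_1)\le2\phi_{kj}(t_0)$. So (F3) gives

$$\|1+L_k\|_{L^a}\le Cs^2(1+a)\qquad(a>0).\tag{7}$$

Products in the modes $i<k$ do not increase the mode-$k$ rank. Applying them to the residual of a best rank-$\rho_k$ approximation of $\mathcal A_k(t_1)$, and using (F1) with $s_i\ge\omega$, gives

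$$\|\tilde\tau_k\|_{L^{2p'}}\le C(1+p'/\omega)^{d/2}\,\tau(t_1).\tag{8}$$

Let $\bar\alpha_i=\max_{\mathcal I}\alpha(Y_i,\Omega_i)$ and $\Delta_k=\max_{\mathcal I}\|(I-P_k)B_k\|_F$. Apply Proposition 3 with exponent $p$ to the modes $k,k-1,\dots,1$ in turn, each time conditioning on the sketchings of the earlier modes. This yields

$$\mathbb E\left[\frac{\Delta_k^p}{(1+L_k)\tilde\tau_k^p}\prod_{i<k}\frac{\bar\alpha_i^p}{1+L_i}\right]\le K.$$

Hölder's inequality with (2), (7) and (8) then gives

$$\mathbb E(\bar\alpha_1\cdots\bar\alpha_{k-1}\Delta_k)^q\le K\,\Big\|\tilde\tau_k\prod_{i\le k}(1+L_i)^{1/p}\Big\|_{L^{p'}}^q\le K\tau(t_1)^q.$$

Since $\tau(t_1)\le2\tau(t)$ on $\mathcal I$, inequality (1) proves (6). By monotone convergence, (6) also holds on an infinite epoch.

(a) It remains to count the epochs. Standard Gaussian moments are integers, so $(s_1\cdots s_{k-1})^j\phi_{kj}(t)$ is a nonnegative integer. By (F1),

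$$\phi_{kj}(t)\le\mathbb E\|B_k(t)\|_F^{2j}\le(Cs)^{Cs}\kappa(t)^{2j}.$$

If $\tau_\rho(M)>0$ for an integer matrix $M$, then

$$1\le\mathrm{vol}_{\rho+1}(M)\le\tau_\rho(M)^2\,\mathrm{vol}_\rho(M)\le\tau_\rho(M)^2\|M\|_F^{2\rho}.$$

Hence the positive values of $\tau(t)$, $t\le T$, lie in $[\kappa(T)^{-s},\kappa(T)]$. Altogether at most $Cs^3\log\kappa(T)$ epochs meet $[1,T]$. Summing (6) over them proves (a).

(b) For real frames, the first positive value of each of our finitely many functions is a constant of the stream. So $t$ lies in one of the first $O(\log\kappa(t))$ epochs. By (6) with exponent $p$, the probability that $R$ exceeds $m^{1/q}$ on the $m$th epoch is at most $Km^{-p/q}$. These probabilities are summable, and the Borel–Cantelli lemma applies. For the last assertion, let $q\uparrow\omega$. ∎

The mode sizes and the number of frames enter Theorem 4(a) only through $\log\kappa(T)$. The bound covers any recovery time $t\le T$, including one chosen with full knowledge of the sketchings.

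## 6. Lower bounds

In this section all modes have the same parameters $1\le\rho<r$ and $\ell\ge1$, so that $\omega=\min\{\ell,r-\rho\}-1$. The approximant is unchanged by rescaling the sketchings, and we take them to be standard. Put

$$\psi_2(t)=\sqrt t,\qquad\psi_\nu(t)=(\log t)^{1/(\nu-2)}\quad(\nu\ge3).$$

The next lemma is the divergent case of the Dvoretzky–Erdős test [14], together with planar recurrence, adapted to moving projectors.

**Lemma 5.** *Let $g_j$ be a random walk with standard Gaussian steps, and let $\Pi_j$ be deterministic orthogonal projectors of rank $\nu\ge2$. Almost surely,*

$$\liminf_{j\to\infty}\ \psi_\nu(j)\|\Pi_jg_j\|/\sqrt j<\infty.$$

**Proof.** Constants here depend on $\nu$. Let $\varepsilon_m=1/\psi_\nu(4^m)$. The $m$th block consists of the times in $[4^m,2\cdot4^m)$ of the form $4^m+a\lceil4^m\varepsilon_m^2\rceil$ with $a$ an integer. It has $\asymp\varepsilon_m^{-2}$ elements. For $j$ in this block, the event $A_j=\{\|\Pi_jg_j\|\le2^m\varepsilon_m\}$ has probability $\asymp\varepsilon_m^\nu$. For $i<j$,

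$$\mathbb P(A_j\mid g_1,\dots,g_i)\le C(2^m\varepsilon_m)^\nu(j-i)^{-\nu/2}.$$

The right side is at most $Ca^{-\nu/2}$ if $i$ is $a$ places before $j$ in the same block. It is at most $C\,\mathbb P(A_j)$ if $i$ is in an earlier block.

Give the events of block $m$ weight $1$ if $\nu\ge3$, and weight $1/m$ if $\nu=2$. Let $S_M$ be the total weight of the events that occur in the first $M$ blocks. Then

$$\mathbb ES_M\asymp\log M,\qquad\mathbb ES_M^2\le C\,\mathbb ES_M+C(\mathbb ES_M)^2.$$

By the Paley–Zygmund inequality, infinitely many $A_j$ occur with positive probability. By the Hewitt–Savage law, this probability is one. ∎

**Theorem 6.**

*(a) Every periodic stream with more than $r$ linearly independent frames satisfies $\limsup_tR(t)/\psi_{\ell+1}(t)>0$ almost surely.*

*(b) There is a stream with entries in $\{0,1\}$ for which $\limsup_tR(t)/\psi_{r-\rho+1}(t)>0$ almost surely.*

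*(c) Let $\lambda=\log\log T$ and $r\le\lambda/(10\log\lambda)$. For any $\ell$, the stream in (b) satisfies $\max_{t\le T}R(t)\ge\lambda/2$ with probability $1-o(1)$ as $T\to\infty$.*

**Proof.** (a) Let $b$ be the period and $\mathcal P=\mathcal A(b)$. In a space of tensors of dimension $r+1$, the mode-$k$ fibres at a given position span at most $r+1\le s$ dimensions. So the product with $Y_k^T$ is almost surely injective on that space, and therefore $B_d(b)$ has rank greater than $r$.

Condition on $Y_1,\dots,Y_{d-1}$ and $X_d$. Let $Q\in\mathbb R^{b\times r}$ be an orthonormal basis of $\mathrm{range}(\Omega_d(b))$, with orthogonal complement $Q_\perp$. Then $\mathcal E=\mathcal B_{d-1}(b)\times_dQ_\perp^T\ne0$.

At time $jb$ the tensor consists of $j$ copies of $\mathcal P$, and $\tau(jb)=\sqrt j\,\tau(b)>0$. Let $W_j$ be the sum of the first $j$ blocks of $b$ rows of $Y_d$. Put $G_j=W_j^TQ$ and $G_j'=W_j^TQ_\perp$. Let $N_j$ be the mode-$d$ unfolding of $\mathcal P\times_{k<d}P_k(jb)$. Then

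$$\|\widehat{\mathcal A}(jb)\|_F/\sqrt j=\|G_j^\dagger W_j^TN_j\|_F=\|Q^TN_j+G_j^\dagger G_j'Q_\perp^TN_j\|_F.\tag{9}$$

The three sequences $(G_j)$, $(G'_j)$ and $(N_j)$ are independent, and the first two are Gaussian random walks. The law of $N_j$ does not depend on $j$, because for $k<d$ the independent matrices $\Omega_k(jb)/\sqrt j$ have laws that do not depend on $j$.

We claim that $Q_\perp^TN_1\ne0$ almost surely. The matrices $\Omega_k\Psi_k^\dagger$ and $\Psi_k^T=X_k^T(Y_k^TB_k)^T$ have the same kernel, so it suffices to show that $\mathcal E\times_{k<d}\Psi_k^T\ne0$ at time $b$. The mode-$k$ fibres of $\mathcal E$ lie in $\mathrm{range}(Y_k^TB_k)$, hence $\mathcal E\times_{k<d}(Y_k^TB_k)^T\ne0$. Multiplication by the independent Gaussian matrices $X_k^T$ almost surely keeps this tensor nonzero, which proves the claim.

Let $g_j$ be the last column of $G_j$. Let $\Pi_j$ project onto the orthogonal complement of the other columns, so that $\Pi_j$ has rank $\ell+1$. The last row of $G_j^\dagger$ is $u_j^T/\|\Pi_jg_j\|$ for a unit vector $u_j$. By (9),

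$$\tau(b)R(jb)\ge\frac{\sqrt j}{\|\Pi_jg_j\|}\,\chi_j-\|N_j\|_F-\|\mathcal P\|_F,\qquad\chi_j=\frac{\|u_j^TG_j'Q_\perp^TN_j\|}{\sqrt j}.$$

Apply Lemma 5 conditionally on the first $r-1$ columns of the walk $(G_j)$. It gives a subsequence, determined by $(G_j)$, along which $\sqrt j/\|\Pi_jg_j\|$ is at least a positive multiple of $\psi_{\ell+1}(j)$.

Given $(G_j)$, the pair $(\chi_j,\|N_j\|_F)$ has a law independent of $j$, and $\chi_j>0$ almost surely. By Fatou's lemma, the probability that $\chi_j\ge c$ and $\|N_j\|_F\le1/c$ infinitely often along the subsequence tends to one as $c\to0$. This proves (a).

(b) Take frames $f_t\circ e_1\circ\dots\circ e_1$. The vectors $f_t\in\mathbb R^{\rho+r}$ run once through $e_{\rho+1},\dots,e_{\rho+r}$ and then cycle through $e_1,\dots,e_\rho$. At time $t=r+j\rho$,

$$\mathcal A_1\mathcal A_1^T=\mathrm{diag}(jI_\rho,I_r),\qquad\tau(t)^2=2r,\qquad\Omega_1=\begin{bmatrix}W_j\\G\end{bmatrix},$$

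where $W_j$ is a $\rho\times r$ Gaussian random walk and $G$ is an independent standard $r\times r$ matrix.

Let $g_j^T$ be the last row of $W_j$. Let $\Pi_j$ project onto the orthogonal complement of the other rows, so that $\Pi_j$ has rank $r-\rho+1$. There is a vector $w$ with last entry $1$ such that $W_j^Tw=\Pi_jg_j$. The vector $u=(w,-G^{-T}\Pi_jg_j)$ is orthogonal to $\mathrm{range}(\Omega_1)$, which contains the mode-1 fibres of $\widehat{\mathcal A}$. Since $\|w\|\ge1$,

$$\sqrt{2r}\,R(t)\ge\frac{\|u^T\mathcal A_1\|}{\|u\|}\ge\frac{\sqrt j}{1+\|G^{-1}\|_2\|\Pi_jg_j\|}.\tag{10}$$

Lemma 5, applied conditionally on the other rows, proves (b).

(c) Consider $j_m=\lceil\lambda^3\rceil^m$ for $m\le M=\lceil\sqrt{\log T}\rceil$. For large $T$, all the corresponding times are at most $T$. With probability $1-o(1)$ we have $\|g_{j_{m-1}}\|^2\le j_m$ for all $1\le m\le M$, by (F2). We also have $\|G^{-1}\|_2\le\lambda$ with probability $1-o(1)$, because $\mathbb P(\|G^{-1}\|_2>x)\le2.35\sqrt r/x$ [16, Theorem 3.3].

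Condition on the other rows and on the walk $g$ up to time $j_{m-1}$, and suppose $\|g_{j_{m-1}}\|^2\le j_m$. Then $\Pi_{j_m}g_{j_m}/\sqrt{j_m}$ is an isotropic Gaussian vector in at most $r$ dimensions, with mean of norm at most $1$ and coordinate variance in $[1/2,1]$. Its norm is at most $\lambda^{-3}$ with probability at least $\lambda^{-4r}\ge(\log T)^{-2/5}$.

So with probability $1-o(1)$ this happens in one of the $M$ trials. At that time (10) gives $R(t)\ge\lambda/2$. ∎

Parts (a) and (b) show that, for equal parameters, the exponent $1/\omega$ in Theorem 4 cannot be lowered. They also show that the assumption $\omega\ge1$ is needed, since one column of oversampling allows errors of order $\sqrt t$ times the optimum. If $2\le\ell\le r-\rho$, every stream in (a) satisfies

$$\limsup_{t\to\infty}\frac{\log R(t)}{\log\log t}=\frac1{\ell-1}\qquad\text{almost surely.}$$

### 6.1. Application to video streams

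Take integer frames, $r\ge\max\{2\rho,4\}$, and the oversampling $\ell=\lceil r/2\rceil$ used in the first experiment of [1]. Then $\omega\ge r/4$ and $s\le2r$. Theorem 4(a) with $q=\omega/2$ and Markov's inequality show that, with probability at least $1-\beta$,

$$\|\mathcal A(t)-\widehat{\mathcal A}(t)\|_F\le C\Big(\frac{\log\kappa(T)}\beta\Big)^{8/r}\tau(t)\qquad\text{for all }t\le T.$$

Thus $r\ge2\rho+\log\log\kappa(T)+\log(1/\beta)$ makes every intermediate approximation quasi-optimal, with a constant depending only on $d$. For frames of bounded norm the overhead is $O(\log\log T)$. By Theorem 6(c), it cannot be $o(\log\log T/\log\log\log T)$. We have not closed this last gap or optimized the constant $C$.

For 8-bit frames of size $1080\times1920\times3$, the size used in [1], we have $\log\kappa(T)\le24$ for all $T\le10^9$. At ranks of a few dozen or more, the length of such a video therefore has little effect on the bound. The large errors of Theorem 6 are a practical concern when the oversampling is only a few columns.
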